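# Bracket conditions and ergodicity in differential games with degenerate noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study periodic zero-sum stochastic differential games in which the first player can enforce a smooth driftless control-affine diffusion, up to a bounded drift along the noise. The control and noise vector fields are assumed to be bracket generating only when taken together. For one Brownian motion we prove a nonanticipating version of Chow's theorem, and deduce that the lower game is uniformly ergodic. For two Brownian motions both conclusions can fail, even if the noise is arbitrarily small and the control fields alone are bracket generating. For any number of Brownian motions the average lower value converges to a constant almost everywhere. We also disprove the coupling conjecture for nilpotent diffusions: in dimension at least 134, two Brownian motions started at different points cannot be coupled without anticipation together with their iterated integrals up to order three.

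## Introduction

We consider a diffusion on the torus $\mathbb T^m$ governed by two players,

$$dy(t)=f(y(t),a(t),b(t))\,dt+\sigma(y(t),a(t),b(t))\,dW(t),\qquad y(0)=x. \tag{1}$$

The first player minimizes, and the second maximizes, the average cost

$$E\left[\frac1T\int_0^T l(y(t),a(t),b(t))\,dt\right].$$

Let $v(T,x)$ be the lower value. Following Alvarez and Bardi [1], we call the lower game *ergodic* if $v(T,\cdot)$ converges uniformly to a constant as $T\to\infty$.

Two sources of ergodicity are identified in [1]. One is controllability: a deterministic game is ergodic if the first player can enforce a symmetric system whose vector fields are bracket generating, by Chow's theorem. The other is nondegenerate noise. The stochastic controllability hypothesis of [1] asks that each point be reached almost surely in bounded time, and it comes with no criterion on the vector fields. Our question is whether control and noise can be combined, so that a game is ergodic when their fields generate all directions together.

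Further criteria for ergodicity are in [2,7,12], and strong maximum principles under bracket conditions are in [5]. Partially degenerate problems with one controller, where the convergence may be weaker than uniform, were studied by Arisawa and Lions [3]; this is the closest antecedent of Sections 3 and 4. Recent estimates for kinetic equations [11,17] concern operators that are hypoelliptic without the help of a control. Gassiat and Suciu [10] proved Chow's theorem in the presence of a fixed rough signal, with a control that may depend on the whole signal. A player does not know the future of the noise, and this changes the answer.

We assume that the first player can enforce, up to a bounded drift along the noise, the *reference system*

$$dy=\Big(X_0(y)+\sum_{j=1}^k c_j(t)g_j(y)\Big)dt+\sum_{i=1}^r X_i(y)\circ dW^i,\qquad c(t)\in[-1,1]^k. \tag{2}$$

Suppose that $X_0=0$ and that $g_1,\dots,g_k,X_1,\dots,X_r$ are bracket generating. If $r=1$, we show that (2) can be steered exactly to any point, almost surely, by a nonanticipating control. The game is then ergodic, with rate $1/T$, and its cell problem has a Hölder continuous solution. The restriction on $r$ is sharp: two Brownian motions of arbitrarily small intensity can destroy the ergodicity of a system to which Chow's theorem applies. For every $r$, however, $v(T,x)$ converges to one constant for almost every $x$. This last result allows a drift $X_0$, under an approximate controllability assumption.

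We then turn to the mechanism behind ergodicity by noise alone. Two nondegenerate diffusions can be brought together by a nonanticipating coupling, which is the probabilistic counterpart of doubling variables in the viscosity theory [18]. Ben Arous, Cranston and Kendall [6] began the extension to hypoelliptic diffusions. Kendall [15] coupled Brownian motion with all its Lévy areas, and conjectured that such couplings exist for nilpotent diffusions in general; see [4,16] for other positive cases. We show that the conjecture is false for brackets of length three in high dimension.

One natural question is not settled here: whether uncontrolled noise satisfying Hörmander's condition makes every game with Lipschitz drift uniformly ergodic. We obtain almost everywhere convergence under our hypothesis on the first player, and we show that successful couplings are not available in general.

Section 1 contains the assumptions and a lemma that removes the second player. Section 2 treats one Brownian motion, and Section 3 any number. Section 4 gives examples and the counterexample. Section 5, on couplings, is independent of the others.

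## 1 The game and the reference system

The control sets $A$ and $B$ are compact metric spaces. The data $f,\sigma,l$ are continuous and periodic in $y$, and $f,\sigma$ are Lipschitz in $y$ uniformly in the controls. We write $\|l\|$ for the sup norm of $l$, and set

$$\mathcal L^{a,b}u=\tfrac12\operatorname{trace}(\sigma\sigma^TD^2u)+f\cdot Du,\qquad H(y,Du,D^2u)=\min_{b\in B}\max_{a\in A}\{-\mathcal L^{a,b}u-l\}.$$

Equations and inequalities are meant in the viscosity sense. By [9], $w(t,x):=t\,v(t,x)$ is the continuous periodic solution of

$$w_t+H(y,Dw,D^2w)=0,\qquad w(0,\cdot)=0. \tag{3}$$

The discounted lower value $w_\delta$ is the continuous periodic solution of $\delta w_\delta+H(y,Dw_\delta,D^2w_\delta)=0$. Both equations satisfy the comparison principle. In particular $|\delta w_\delta|\le\|l\|$, and $w$ is $\|l\|$-Lipschitz in $t$. The *cell problem* is

$$\lambda+H(y,D\chi,D^2\chi)=0\quad\text{in }\mathbb T^m. \tag{4}$$

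The vector fields in (2) are periodic and of class $C^\infty$, and we identify them with first order operators. Put

$$L^c=X_0+\sum_{j=1}^kc_jg_j+\frac12\sum_{i=1}^rX_i^2,\qquad \nabla_Xu=(X_1u,\dots,X_ru).$$

We say that *the first player can enforce* (2) if there is $K\ge0$ with the following property. For all $y\in\mathbb T^m$, $b\in B$ and $c\in[-1,1]^k$ there are $a\in A$ and $\beta\in\mathbb R^r$, $|\beta|\le K$, such that

$$\mathcal L^{a,b}u(y)=L^cu(y)+\beta\cdot\nabla_Xu(y)\qquad\forall u\in C^2. \tag{5}$$

Nothing more is required of the other controls of the first player.

**Lemma 1.1.** *Assume that the first player can enforce* (2). *Let $u\in C(\mathbb T^m)$ satisfy $H(y,Du,D^2u)\le\|l\|$. For $0<\theta<1$ put*

$$\phi=(1+\max u-u)^\theta,\qquad C_\theta=2\|l\|+\frac{K^2}{2(1-\theta)}.$$

*Then $e^{-C_\theta t}\phi(y(t))$ is a supermartingale along every trajectory of* (2). *The control may be progressively measurable for any filtration in which $W$ is a Brownian motion.*

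*Proof.* Fix $c\in[-1,1]^k$. By (5), every test function $\varphi$ satisfies

$$H(y,D\varphi,D^2\varphi)\ge-L^c\varphi-K|\nabla_X\varphi|-\|l\|.$$

Hence $\psi=1+\max u-u\ge1$ satisfies $L^c\psi\le K|\nabla_X\psi|+2\|l\|$. The chain rule, applied to test functions, gives

$$L^c\phi\le\theta\phi\left(K\frac{|\nabla_X\psi|}{\psi}-\frac{1-\theta}{2}\frac{|\nabla_X\psi|^2}{\psi^2}+2\|l\|\right)\le C_\theta\phi.$$

By comparison for $\partial_t-L^c$, we get $E\phi(y(t))\le e^{C_\theta t}\phi(y(0))$ for constant controls.

The Markov property now gives the statement for adapted controls that are constant on the intervals of a deterministic grid. Any progressively measurable control is a limit of such controls in $L^2$, on bounded time intervals, and the trajectories converge in $L^2$ as well. Since $\phi$ is bounded and continuous, the supermartingale inequality passes to the limit. □

## 2 Ergodicity with one Brownian motion

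In this section $r=1$, $X_0=0$, and $X:=X_1$. We assume that

$$X,g_1,\dots,g_k\text{ and their iterated brackets span }\mathbb R^m\text{ at every point.} \tag{6}$$

Give $X$ weight 1 and each $g_j$ weight 2, and let weights add under brackets. By compactness there is $s\ge2$ such that the brackets of weight at most $s$ span at every point. We write $|x-\tilde x|$ for the distance on the torus.

**Theorem 2.1.** *Assume $r=1$, $X_0=0$ and* (6), *and let $0<\kappa<1/2$. There is $C$ such that, for all $x,\tilde x\in\mathbb T^m$, some progressively measurable control and some stopping time $\tau$ satisfy*

$$y(0)=x,\qquad y(\tau)=\tilde x\ \text{ almost surely},\qquad E\tau^\kappa\le C|x-\tilde x|^{2\kappa/s}.$$

The proof uses a lifting in the manner of Rothschild and Stein [19] and the representation of Doss [8] and Sussmann [21]. Infinitely many shrinking cycles, completed in finite time, are also used for couplings in [4,16].

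*Proof.* *Step 1: lifting.* Put $V_0=X$, $V_j=g_j$, $\omega_0=1$ and $\omega_j=2$ for $j\ge1$. Let $N$ be the free Lie algebra on generators $e_0,\dots,e_k$ of weights $\omega_j$, with the terms of weight greater than $s$ set to zero. The Campbell–Hausdorff product makes $N$ a group with identity $0$.

Let $Y_j$ be the left-invariant field determined by $e_j$. Let $S_\rho$ be the dilation that multiplies the component of weight $n$ by $\rho^n$. Choose a Euclidean norm making these components orthogonal, and call $\mathcal K$ its closed unit ball.

Substituting $V_j$ for $e_j$ associates a vector field $V_\xi$ with each $\xi\in N$. Define

$$\Phi(\xi)=\exp(V_\xi)\tilde x,\qquad \Phi_\rho=\Phi\circ S_\rho.$$

The differential $D\Phi(0)$ is onto, so $D\Phi$ has a smooth right inverse $Q$ near $0$. Moreover every $x$ near $\tilde x$ is of the form $\Phi(\xi)$ with $|\xi|\le C|x-\tilde x|$. Therefore

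$$x\in\Phi_\rho(\mathcal K)\quad\text{for }\rho=C|x-\tilde x|^{1/s}. \tag{7}$$

Here and below, constants and neighborhoods are independent of $\tilde x$, by compactness.

For smooth $h$, the Taylor series of $h\circ\Phi$ at $0$ is $\sum_nV_\xi^nh(\tilde x)/n!$. The formal series $e^{\xi\cdot(te_j)}$ and $e^\xi e^{te_j}$ agree up to words of weight greater than $s$. Differentiating at $t=0$, we see that the Taylor series of

$$R_j(\xi):=V_j(\Phi(\xi))-D\Phi(\xi)Y_j(\xi)$$

contains only monomials of weighted degree at least $s+1-\omega_j$. Set

$$Y_j^\rho(\xi)=Y_j(\xi)+\rho^{\omega_j}S_\rho^{-1}(QR_j)(S_\rho\xi).$$

We have $S_\rho Y_j(\xi)=\rho^{\omega_j}Y_j(S_\rho\xi)$, and $\|S_\rho^{-1}\|\le\rho^{-s}$ for $\rho\le1$. It follows that

$$D\Phi_\rho\,Y_j^\rho=\rho^{\omega_j}V_j\circ\Phi_\rho,\qquad Y_j^\rho=Y_j+O(\rho)\ \text{ in }C^2_{\rm loc}(N). \tag{8}$$

*Step 2: one cycle.* We claim that there are $\rho_0,C_0>0$ with the following property. If $\rho\le\rho_0$, each $x\in\Phi_\rho(\mathcal K)$ can be steered almost surely into $\Phi_{\rho/2}(\mathcal K)$ at a stopping time $\tau'$ with $E(\tau')^\kappa\le C_0\rho^{2\kappa}$.

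Measure time in units of $\rho^2$, and let $\widehat W(t)=W(\rho^2t)/\rho$. Write $Z^{U,b}$ for the pull-back of a field $Z$ by the flow $\exp(bU)$. By Itô's formula the trajectory is

$$y=\exp\big(\widehat W(t)\rho X\big)\eta(t),\qquad \dot\eta=\sum_jc_j(t)\,(\rho^2g_j)^{\rho X,\widehat W(t)}(\eta),\qquad\eta(0)=x. \tag{9}$$

In particular $\eta$ does not move while $c=0$, however far $\widehat W$ travels.

Fix $\xi_0\in\mathcal K$. The subgroups $\mathbb Re_j$ generate $N$. Hence there are indices $j_i\ge1$, numbers $t_i\ne0$ and numbers $b_i$ such that

$$\xi_0\cdot\prod_{i=1}^n\big[(b_ie_0)\cdot(t_ie_{j_i})\cdot(-b_ie_0)\big]\cdot(b_{n+1}e_0)=0.$$

This describes a path from $\xi_0$ to $0$. It follows $(\operatorname{sign}t_i)Y_{j_i}^{Y_0,b_i}$ for time $|t_i|$, for $i=1,\dots,n$, and then applies $\exp(b_{n+1}Y_0)$.

We perturb this path in three ways. We start from a point $\xi$ with $|\xi-\xi_0|\le\varepsilon$. We replace all $Y_j$ by $Y_j^\rho$, with $\rho\le\varepsilon$. For $i\le n$, we replace $b_i$ by an arbitrary measurable function of time with values in $J_i=[b_i-\varepsilon,b_i+\varepsilon]$. By (8) and Gronwall's inequality, there is $\varepsilon=\varepsilon(\xi_0)>0$ such that all these paths are defined and end in $S_{1/2}\mathcal K$.

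The control consists of $n$ stages. In stage $i$, set $c_{j_i}=\operatorname{sign}t_i$ whenever $\widehat W(t)\in J_i$, and $c_{j_i}=0$ otherwise; the other components are zero. End the stage when $\widehat W$ has spent time $|t_i|$ in $J_i$. After the last stage, keep $c=0$ until $\widehat W=b_{n+1}$.

Suppose $x=\Phi_\rho(\xi)$ with $|\xi-\xi_0|\le\varepsilon$, and delete the times at which $c=0$. By (8), (9) and uniqueness for ordinary differential equations, $\eta$ is the image under $\Phi_\rho$ of the first $n$ pieces of a perturbed path. The final state $y$ is the image of the endpoint of that path, so it lies in $\Phi_{\rho/2}(\mathcal K)$.

To estimate the duration, recall that a Brownian first passage time over a bounded distance has tail $O(t^{-1/2})$. Its moment of order $\kappa$ is therefore bounded. Starting from $b_i$, the process $\widehat W$ stays in $J_i$ for time $|t_i|$ with positive probability. If it leaves earlier, wait for its return to $b_i$ and try again. The number of attempts is geometric. The strong Markov property and the subadditivity of $t^\kappa$ bound the $\kappa$-th moment of each stage, independently of $\rho$ and $\tilde x$. The last wait is a first passage time.

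Finitely many of the closed balls $|\xi-\xi_0|\le\varepsilon(\xi_0)$ cover $\mathcal K$. Returning to the original unit of time proves the claim. We use the first ball whose image contains $x$, so that the choice of control is Borel in $x$.

*Step 3: iteration.* If $x$ is close to $\tilde x$, choose $\rho$ as in (7) and run the cycles at the scales $2^{-n}\rho$, $n\ge0$. Their total duration $\tau$ satisfies

$$E\tau^\kappa\le C_0\sum_{n\ge0}(2^{-n}\rho)^{2\kappa}\le C|x-\tilde x|^{2\kappa/s}.$$

Thus $\tau$ is finite almost surely. Put $c=0$ after $\tau$. The states at the ends of the cycles converge to $\tilde x$, and continuity of the trajectory gives $y(\tau)=\tilde x$. For distant points, concatenate a bounded number of these controls along a shortest segment. □

**Theorem 2.2.** *Assume that the first player can enforce* (2), *with $r=1$, $X_0=0$ and* (6). *Then the lower game is ergodic. More precisely,* (4) *has a solution $(\lambda,\chi)$ with $\chi\in C^{0,\alpha}(\mathbb T^m)$ for all $\alpha<1/s$, and*

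$$|v(T,x)-\lambda|\le\frac{\operatorname{osc}\chi}{T},\qquad|\delta w_\delta(x)-\lambda|\le\delta\operatorname{osc}\chi.$$

*Proof.* Apply Lemma 1.1 to $u=w_\delta$ with $\theta=1/2$, and use the control of Theorem 2.1. Optional stopping gives

$$\phi(\tilde x)\,Ee^{-C_\theta\tau}\le\phi(x). \tag{10}$$

Since $E\tau^\kappa$ is uniformly bounded, $Ee^{-C_\theta\tau}\ge c_0>0$, with $c_0$ independent of $x,\tilde x,\delta$. At a minimum point $x$ we have $\phi(x)=1$. Hence $1\le\phi\le1/c_0$.

Using $1-e^{-t}\le t^\kappa$ in (10), we obtain

$$\phi(\tilde x)-\phi(x)\le c_0^{-1}C_\theta^\kappa\,E\tau^\kappa\le C|x-\tilde x|^{2\kappa/s}.$$

So the functions $w_\delta-\max w_\delta=1-\phi^2$ are bounded in $C^{0,\alpha}$ for each $\alpha<1/s$. Along a sequence $\delta\to0$ they converge uniformly to some $\chi$, and $\delta w_\delta$ converges to a constant $\lambda$. By stability, $(\lambda,\chi)$ solves (4).

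Comparison gives

$$\lambda t+\chi-\max\chi\le w(t,\cdot)\le\lambda t+\chi-\min\chi,$$

and the same bounds for $w_\delta$ with $\lambda/\delta$ in place of $\lambda t$. □

**Remark 2.1.** The hypotheses do not involve $l$. Replacing $l$ by $l+f\cdot P$, we obtain a corrector for each slope $P$ in the homogenization problem for $u_t+H(x/\varepsilon,Du,\varepsilon D^2u)=0$.

## 3 Ergodicity almost everywhere

Now $r$ and $X_0$ are arbitrary. We make two assumptions.

**(R)** The smallest family of vector fields that contains $g_1,\dots,g_k,X_1,\dots,X_r$, and is closed under mutual brackets and brackets with $X_0$, spans $\mathbb R^m$ at every point.

**(C)** From each point, the system $\dot y=X_0+\sum c_jg_j+\sum u_iX_i$, with piecewise constant controls $c\in[-1,1]^k$ and $u\in\mathbb R^r$, reaches a dense subset of $\mathbb T^m$.

If $X_0=0$, then (R) is the joint bracket condition, and it implies (C) by Chow's theorem. Both assumptions also hold for any $X_0$ if $X_1,\dots,X_r$ are bracket generating, since $u$ can be taken large.

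**Theorem 3.1.** *Assume that the first player can enforce* (2), *and that* (R) *and* (C) *hold. Let*

$$\Lambda=\inf\{\lambda:\ (4)\text{ has a continuous supersolution}\}.$$

*Then $\max_xv(T,x)\to\Lambda$ as $T\to\infty$. For each $0<\theta<1$ there is $C$ such that*

$$\int_{\mathbb T^m}\big(\max v(T,\cdot)-v(T,x)\big)^\theta dx\le CT^{-\theta}\qquad\forall T>0. \tag{11}$$

*Moreover $v(T,x)\to\Lambda$ for almost every $x$, and in $L^p$ for all $p<\infty$.*

*Proof.* *Step 1: a randomized control.* Let $\vartheta$ be a Brownian motion on $\mathbb T^k$, independent of $W$, and use $c_j=\sin2\pi\vartheta_j$ in (2). Then $(y,\vartheta)$ is a diffusion on $\mathbb T^{m+k}$ with noise fields $X_i,\partial_{\vartheta_j}$ and drift

$$Z_0=X_0+\sum_j\sin(2\pi\vartheta_j)g_j.$$

Take the family generated from its noise fields by mutual brackets and brackets with $Z_0$. Let $\mathcal M$ be its span with smooth coefficients; it is closed under the same operations. It contains $\cos(2\pi\vartheta_j)g_j$ and $\sin(2\pi\vartheta_j)g_j$, hence $g_j$. It is therefore closed under brackets with $X_0$, and by (R) it has full rank.

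This is the parabolic Hörmander condition. It implies that the diffusion has a transition density $p_t(\xi,\eta)$, smooth in all variables for $t>0$ [13,14].

By the support theorem [20], an open set reachable by the associated deterministic control system has positive probability at some time. In that system $\dot\vartheta$ is arbitrary. So $c$ can approximate any piecewise constant control in $L^1$, with prescribed initial and final values of $\vartheta$. By (C), from every $\xi$ each nonempty open set has positive probability at some time.

Let $P_t$ be the semigroup. For smooth $h\ge0$, integration by parts gives $\frac d{dt}\int P_th\ge-C\int P_th$. Hence $\int p_1(\xi,\eta)\,d\xi\ge e^{-C}$ for every $\eta$, and $p_1(\cdot,\eta)$ is positive on a nonempty open set. By the Chapman–Kolmogorov equation,

$$G(\xi,\eta):=\int_1^\infty e^{-(C_\theta+1)t}p_t(\xi,\eta)\,dt$$

is positive everywhere. It is lower semicontinuous on a compact space, so $G\ge c_1>0$.

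Let $\phi$ be as in Lemma 1.1, and start from a minimum point of $\phi$. Then $e^{-C_\theta t}E\phi(y(t))\le1$. Multiplying by $e^{-t}$ and integrating gives

$$\int_{\mathbb T^m}\phi\,dx\le1/c_1. \tag{12}$$

*Step 2: proof of* (11). For each $T>0$, the function $u=w(T,\cdot)$ satisfies $H(y,Du,D^2u)\le\|l\|$. Indeed, suppose $u-\varphi$ has a strict local maximum. Test (3) with $\varphi(x)+(t-T)^2/\varepsilon$. At the nearby maximum point the time derivative of this function is bounded by $\|l\|$ in absolute value, and we let $\varepsilon\to0$. Now (12) gives (11).

*Step 3: the constant.* By comparison, $M(T)=\max w(T,\cdot)$ is subadditive. So $M(T)/T$ has a limit $\Lambda'$. If $\chi$ is a supersolution of (4), then $w\le\lambda t+\chi-\min\chi$. Thus $\Lambda'\le\Lambda$.

Conversely, take $\mu>\Lambda'$ and $T$ with $M(T)<\mu T$. Define

$$\chi(x)=\min_{t\ge0}\big\{w(t,x)-\mu t+(t-T)_+^3\big\}.$$

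The minimizers lie in a bounded set, so $\chi$ is continuous. They are positive, because the expression vanishes at $0$ and is negative at $T$. If $\varphi$ touches $\chi$ from below at $x$, and $t$ is a minimizer, (3) gives

$$\mu-3(t-T)_+^2+H(x,D\varphi,D^2\varphi)\ge0.$$

Hence $\Lambda\le\mu$, and $\Lambda=\Lambda'$.

*Step 4: convergence.* Take $\theta=1/2$ and $T_n=n^4$. The right sides of (11) are summable, so $v(T_n,x)\to\Lambda$ almost everywhere. Since $T_{n+1}/T_n\to1$ and $w$ is Lipschitz in time, the whole family converges at the same points. Convergence in $L^p$ follows from $|v|\le\|l\|$. □

## 4 Examples

*Example 1: one control field and one noise field, in any dimension.* On $\mathbb T^m$ let

$$X=\partial_1,\qquad g=\sum_{j=2}^m\cos(2\pi jy_1)\,\partial_j.$$

The cosines are analytic and linearly independent, so the fields $(\operatorname{ad}X)^ng$, $n\ge0$, span $\partial_2,\dots,\partial_m$ at every point. Consider

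$$dy=\big[a_1g(y)+a_2h(y,a,b)+\beta(y,b)X\big]dt+X\circ dW,\qquad a\in[-1,1]^2,$$

with arbitrary $h$ and $\beta$ satisfying the standing assumptions. Choosing $a_2=0$ gives (5). By Theorem 2.2 the lower game is ergodic for every cost, although $X$ and $g$ separately generate at most one direction each.

*Example 2: hypoelliptic control problems.* Suppose that there is no second player. Suppose also that for one control value the generator is $X_0+\frac12\sum X_i^2$, with smooth fields and $X_1,\dots,X_r$ bracket generating. Theorem 3.1 applies with $k=0$, whatever drifts and diffusions the other control values produce.

*Example 3: noise that destroys ergodicity.* For convenience the period is now $2\pi$. On $\mathbb T^4$ write $y=(y_1,y_2,z)$, with $z=y_3+iy_4$. The control fields are

$$g_1=\partial_1,\qquad g_2=\partial_2,\qquad g_3=\sin^2y_2\,\partial_3,\qquad g_4=\sin^2y_2\,\partial_4.$$

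They are bracket generating, because $[g_2,[g_2,g_j]]=2\cos(2y_2)\partial_j$ for $j=3,4$.

Let $\zeta$ be a smooth periodic complex function with $\zeta(z)=z$ for $|z|\le1$. Put

$$\Gamma=\sin y_2+ie^{-iy_1}\zeta(z),\qquad X_1=\varepsilon(\cos y_1,0,\Gamma),\qquad X_2=\varepsilon(\sin y_1,0,i\Gamma).$$

The dynamics is (2) with $X_0=0$, there is no second player, and $l=2-\cos y_3-\cos y_4$. For $\varepsilon=0$ the problem is ergodic, by Example 2 of [1].

**Theorem 4.1.** *In Example 3 let $\varepsilon>0$. There is $c_\varepsilon>0$ such that*

$$\liminf_{T\to\infty}v(T,y)\ge c_\varepsilon\ \text{ if }z\ne0,\qquad v(T,y)=0\ \text{ if }y_2=0,\ z=0.$$

*Moreover, under any admissible control, a trajectory starting outside $\{z=0\}$ almost surely never reaches this set. Thus Theorems 2.1 and 2.2 do not extend to $r=2$.*

*Proof.* If $y_2=0$ and $z=0$, the zero control preserves these conditions and has zero cost.

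For $|z|<1$ we compute

$$X_1^2z=\varepsilon^2e^{-iy_1}(z\cos y_1+i\Gamma),\qquad X_2^2z=\varepsilon^2e^{-iy_1}(iz\sin y_1-i\Gamma).$$

The sum is $\varepsilon^2z$. The vectors $\Gamma$ and $i\Gamma$ are orthogonal and have equal length. So a function $V$ of $z$ alone satisfies

$$L^cV=\frac{\varepsilon^2}2\big(|\Gamma|^2\Delta V+z\cdot DV\big)+\sin^2y_2\,(c_3,c_4)\cdot DV.$$

Let $n=\max(2,24/\varepsilon^2)$, and take $V=-\log|z|-n|z|$ on $0<|z|\le1/n$. There

$$\Delta V=-\frac n{|z|},\qquad z\cdot DV\le-1,\qquad|DV|\le\frac2{|z|},\qquad\sin^2y_2\le2|\Gamma|^2+2|z|^2.$$

Consequently

$$L^cV\le-12\frac{|\Gamma|^2}{|z|}-\frac{\varepsilon^2}2+6\frac{|\Gamma|^2}{|z|}+6|z|\le-\frac{\varepsilon^2}4.$$

Extend $V$ smoothly to $\mathbb T^2\setminus\{0\}$, and add a constant to make it nonnegative. Since $l$ has a positive lower bound on $|z|\ge1/n$, there is $C>0$ such that

$$L^cV\le-\varepsilon^2/4+Cl\qquad\text{for }z\ne0\text{ and all }c.$$

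Apply Itô's formula up to the first time $V=R$. The probability that this happens before time $T$ is at most $(V(z)+C\|l\|T)/R$. Letting $R\to\infty$ shows that $\{z=0\}$ is not reached, and that

$$0\le V(z)-\frac{\varepsilon^2}4T+C\,E\int_0^Tl(y(t))\,dt$$

for every control. The conclusion holds with $c_\varepsilon=\varepsilon^2/(4C)$. □

## 5 Nonanticipating couplings

Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. We work in the tensor algebra of $\mathbb R^r$, truncated above order three, with the Euclidean norm. The sign $\otimes$ is omitted.

The exponentials of vectors generate the free nilpotent group $\mathbb G$ of step three. Its elements have the form $\gamma=1+\gamma_1+\gamma_2+\gamma_3$, and the symmetric part of $\gamma_2$ is $\frac12\gamma_1\gamma_1$. In particular

$$|\operatorname{trace}\gamma_2|=\tfrac12|\gamma_1|^2\le|\gamma_2|. \tag{13}$$

The diffusion $dU=U\circ dW$ on $\mathbb G$ consists of a Brownian motion and its iterated Stratonovich integrals of orders two and three. Its noise fields satisfy Hörmander's condition.

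A *nonanticipating*, or *co-adapted*, coupling is a pair $U,U'$ of such diffusions whose driving processes $W,W'$ are Brownian motions for one common filtration. It is *successful* if $U$ and $U'$ meet almost surely. If the integrals of order three are omitted, successful couplings exist in every dimension [15].

For a tensor $\eta$ put

$$\mathcal T\eta=\sum_i\Big(\tfrac12e_ie_i\eta+\tfrac12\eta e_ie_i-e_i\eta e_i\Big).$$

Among tensors of order three, let $\pi$ be the orthogonal projection onto the complement of $\mathcal T(\mathbb R^r)$. Set

$$u_1=|\gamma_1|^2,\qquad u_2=|\gamma_2|^2,\qquad u_3=|\pi\gamma_3|^2.$$

Define $R(\gamma)=0$ if these three numbers vanish. Otherwise let $R(\gamma)$ be the positive root of

$$u_1R^{-2}+u_2R^{-4}+u_3R^{-6}=1.$$

The function $R$ is continuous and vanishes at the identity.

**Theorem 5.1.** *Let $r\ge134$, and let the initial points satisfy $R_0:=R(U(0)^{-1}U'(0))>0$. This holds, for instance, if their components of order one differ. Then every nonanticipating coupling satisfies*

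$$P\Big(\inf_{t\ge0}R\big(U(t)^{-1}U'(t)\big)<\rho\Big)\le\frac\rho{R_0}\qquad\forall\rho>0.$$

*In particular, $U$ and $U'$ almost surely never meet.*

*Proof.* We show that $1/R$ is a supermartingale, as it is for the radius of a transient Brownian motion.

*Step 1: the relative position.* By the Kunita–Watanabe inequality, $d\langle W^i,W'^j\rangle=C_{ij}\,dt$ for a matrix process $C$ of operator norm at most one. Put $S=I-C$ and $q=\operatorname{trace}S\ge0$. Then

$$|S|^2=r-2\operatorname{trace}C+|C|^2\le2q. \tag{14}$$

The process $\gamma=U^{-1}U'$ satisfies $d\gamma=\gamma\circ dW'-(\circ\,dW)\gamma$. In Itô form,

$$d\gamma=\gamma\,dW'-dW\gamma+\Big(\mathcal T\gamma+\sum_{i,j}S_{ij}e_i\gamma e_j\Big)dt.$$

Since $\mathcal T1=0$ and $\pi\mathcal T\gamma_1=0$, we have

$$\begin{aligned}
d\gamma_1&=dW'-dW,\\
d\gamma_2&=\gamma_1dW'-dW\gamma_1+S\,dt,\\
d(\pi\gamma_3)&=\pi(\gamma_2dW'-dW\gamma_2)+\pi\sum_{i,j}S_{ij}e_i\gamma_1e_j\,dt.
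\end{aligned}\tag{15}$$

*Step 2: the noise is spread over many directions.* Let $\eta$ have order one or two, and consider $dM=\eta\,dW'-dW\eta$. In any unit direction each of the two terms has variance rate at most $|\eta|^2$. So $dM$ has variance rate at most $4|\eta|^2$ in any unit direction.

Its total variance rate is

$$2r|\eta|^2-2\sum_{i,j}C_{ij}\langle e_i\eta,\eta e_j\rangle\ge(2r-2)|\eta|^2. \tag{16}$$

Indeed, for order one the sum is $\sum C_{ij}\eta_i\eta_j$, and for order two it is $\sum_h\sum_{i,j}C_{ij}\eta_{ih}\eta_{hj}$. Both are at most $|\eta|^2$ by the Cauchy–Schwarz inequality.

We estimate the variance removed by $\pi$. The tensors $\mathcal Te_h$ are mutually orthogonal, with squared norm $3(r-1)/2$, and

$$\langle\mathcal Te_h,\gamma_2e_j\rangle=\tfrac12\delta_{hj}\operatorname{trace}\gamma_2+\tfrac12(\gamma_2)_{hj}-(\gamma_2)_{jh}.$$

By (13) this matrix has norm at most $\frac12(\sqrt r+3)|\gamma_2|$. The matrix $\langle\mathcal Te_h,e_j\gamma_2\rangle$ is its transpose. Hence each of $(I-\pi)(\gamma_2dW')$ and $(I-\pi)(dW\gamma_2)$ has total variance rate at most

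$$\frac{(\sqrt r+3)^2}{6(r-1)}\,u_2\le u_2.$$

Their difference has rate at most $4u_2$. By (16), the total variance rate of $\pi\gamma_3$ is at least $(2r-6)u_2\ge ru_2$.

Let $b_i$ be the drift of $u_i$, and write $d\langle u_i\rangle=\sigma_i^2dt$ with $\sigma_i\ge0$. From (14), (15) and these estimates,

$$b_1=2q,\qquad b_2\ge ru_1-2\sqrt{2qu_2},\qquad b_3\ge ru_2-2\sqrt{2qu_1u_3}, \tag{17}$$

$$\sigma_1\le4\sqrt{u_1},\qquad\sigma_2\le4\sqrt{u_1u_2},\qquad\sigma_3\le4\sqrt{u_2u_3}. \tag{18}$$

*Step 3: the supermartingale.* The function $F=1/R$ is defined by $\sum u_iF^{2i}=1$. By the implicit function theorem it is smooth near every point of $[0,\infty)^3\setminus\{0\}$.

Under $u_i\mapsto t^{2i}u_i$, with $q$ fixed, $F$ is multiplied by $t^{-1}$. The bounds (17) are multiplied by $t^{2i-2}$, and the bounds (18) by $t^{2i-1}$. So it suffices to estimate the drift of $F$ where $F=1$, that is, where $u_1+u_2+u_3=1$.

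At such a point put $D=\sum2iu_i\ge2$ and $D'=\sum2i(2i-1)u_i$, so that $1\le D'/D\le5$. Implicit differentiation gives

$$\partial_iF=-\frac1D,\qquad\partial_{ij}F=\frac{2i+2j-D'/D}{D^2},\qquad|\partial_{ij}F|\le\frac{11}{D^2}.$$

By (17) and completion of the square,

$$b_1+b_2+b_3\ge r(u_1+u_2)+2q-2\sqrt{2q}\,(\sqrt{u_1}+\sqrt{u_2})\ge(r-2)(u_1+u_2).$$

By (18) and $\sqrt{u_1}+\sqrt{u_3}\le\sqrt2$,

$$(\sigma_1+\sigma_2+\sigma_3)^2\le16\big(\sqrt{u_1}+\sqrt{2u_2}\big)^2\le48(u_1+u_2).$$

By Itô's formula the drift of $F$ is therefore at most

$$-\frac{b_1+b_2+b_3}{D}+\frac{11}{2D^2}(\sigma_1+\sigma_2+\sigma_3)^2\le\frac{134-r}{D}(u_1+u_2)\le0.$$

For $\rho<R_0$, let $\tau_\rho$ be the first time $R=\rho$. The process $F$ stopped at $\tau_\rho$ is a bounded positive local supermartingale, hence a supermartingale. Thus $\rho^{-1}P(\tau_\rho<\infty)\le R_0^{-1}$, which proves the estimate. The last assertion follows by letting $\rho\to0$. □

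**Remark 5.1.** By projection, the same obstruction holds for free nilpotent groups of every step at least three with $r\ge134$ generators. We have not optimized the number 134.

**Remark 5.2.** Theorem 5.1 is also a non-ergodicity statement, on a noncompact state space, for the control problem in which a player chooses the correlation $C$ and pays $\min(1,R(\gamma))$. The long-time average value is zero on the diagonal. From any pair with $R_0>0$ it is at least $\frac12\min(1,R_0/2)$, although the choice $C=0$ makes the noise of the pair bracket generating.
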